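# Sparse collective anomaly detection in high-dimensional Gaussian VAR models without sparsity or mixing conditions on the baseline

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for detecting anomalies in high-dimensional VAR models require the normal behaviour to be estimable and weakly dependent. We show that neither is needed. Our baseline is a stationary Gaussian VAR with bounded variances and innovation covariance bounded below. It may be dense, of any order, partly unobserved and arbitrarily persistent. During the anomaly the recursion continues with a bounded change to the coefficients of at most $s$ observed series at the first $r$ lags, and variances stay bounded. We construct a scan that controls false alarms and detects the anomaly once $L\kappa^2\ge C\log(pT)$. Here $p$ is the dimension, $T$ the sample size, $\kappa$ the largest coefficient change, and $L$ the shorter of the anomaly and the period before it. For fixed $r$, $s$, variance bound and error level, this order is optimal whenever $\log(pT/L)\asymp\log(pT)$, even for a known white-noise baseline. The scan visits all subsets of $s$ series, and our worst-case $C$ is exponential in a power of $s$. The result fails if the regimes are modelled as independent stationary segments: in some VAR(1) models a change is detected within $O(\log p)$ observations, although stationary samples of length of order $p^{1/9}$ cannot separate the two regimes.

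*Keywords:* Collective anomaly; high-dimensional time series; dense baseline; spectral factorisation; long-range dependence

## 1 Introduction

Large panels of time series, such as multichannel brain recordings, are often monitored for collective anomalies. These are short periods in which the dependence between the series departs from normal. The vector autoregressive (VAR) model is the standard description of that dependence, and it is often plausible that an anomaly alters only a few coefficients. It is less plausible that the normal behaviour, which we call the baseline, is itself simple. It may involve every series, and even a large VAR(1) can give its components long memory (Chevillon et al., 2018).

The theory of change detection in these models nevertheless restricts the baseline. Safikhani and Shojaie (2022), Wang et al. (2019) and Tian and Safikhani (2024) assume sparse coefficients and bounded spectral densities. Bai et al. (2020) and Enikeeva et al. (2023) use low-rank structure. Cho, Maeng, Eckley and Fearnhead (2024) allow pervasive factors, with a sparse remainder and quickly decaying impulse responses.

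Maeng et al. (2021) proposed placing the sparsity assumption on the change alone. For a fixed number of changed coefficients, their lasso scan requires the length of an anomalous interval, times the squared size of the change, to exceed $\log^{1+\xi}(T\vee p)$ for some $\xi>0$. Their theory also needs bounded spectral densities and a baseline that is known or accurately estimated entry by entry. It therefore leaves open whether sparsity of the change is enough by itself.

We show that it is, for Gaussian models with non-degenerate innovations and bounded variances. Suppose the change involves a fixed number of series and lags. Then $L\kappa^2\ge C\log(pT)$ suffices to detect it and to locate its onset within $C\log(pT)/\kappa^2$. The constant does not depend on the dimension, order, stability margin or mixing rate of the baseline. In this class the baseline cannot be estimated, and even sample autocovariances need not converge to constants.

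Our statistic is computed from a spectral estimate that is deliberately inconsistent. Its bias is unknown, but is the same in every normal window. We prove that the statistic concentrates at the parametric rate under every stationary Gaussian law with bounded variances. We also prove that a sparse change shifts it by an amount proportional to $\kappa$, for at least one of a bounded number of window lengths.

It matters that the recursion runs through the change, as it does in Maeng et al. (2021). Several earlier analyses replace it by independent stationary segments (e.g. Wang et al., 2019). We give examples in which this replacement raises the required sample size from $\log p$ to a power of $p$.

The closest results on dense baselines concern regression. Gao and Wang (2022) allow dense coefficients when the dimension is below the sample size. Cho, Kley and Li (2024) and Cho and Li (2025) remove that restriction by scanning covariances. They use that the covariance of the regressors does not change, which fails in a VAR. Wang et al. (2021) estimate a sparse difference of two VAR models from stationary samples. Ryabko and Ryabko (2010) locate a change consistently under ergodicity alone, without a rate or a test.

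Some of our tools are classical. Prediction variances were estimated from raw or finitely averaged periodograms by Davis and Jones (1968) and Hannan and Nicholls (1977), and predictors from factorised spectra by Bhansali (1974). Selecting a scale by the pigeonhole principle is standard in harmonic analysis (Bourgain, 1986).

Section 2 describes the procedure and Section 3 states the results. Section 4 discusses their limitations. All proofs are in the supplementary material at the end.

## 2 Methodology

### 2.1 Problem setting

We observe $x_1,\dots,x_T\in\mathbb R^p$ from

$$
x_t=\sum_{k=1}^qA_kx_{t-k}+g_t+\varepsilon_t,\qquad
g_t=\mathbb 1\{\eta_1\le t\le\eta_2\}\sum_{k=1}^r\Theta_kx_{t-k},
\tag{1}
$$

where the $\varepsilon_t$ are independent $N(0,\Sigma)$. The $A_k$ define a stable VAR, and the process is stationary before $\eta_1$. The case $q=r=1$ is the model of Maeng et al. (2021). The anomaly is $[\eta_1,\eta_2]\subseteq[1,T]$, and we write

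$$
\kappa=\max_{k,i,j}|(\Theta_k)_{ij}|,\qquad L=\min(\eta_1-1,\ \eta_2-\eta_1+1).
$$

Let $y_t$ be the stationary solution with the same innovations and no anomaly, and let $H_k$ be its impulse responses. Then $H_0=I$ and

$$
y_t=\sum_{k\ge0}H_k\varepsilon_{t-k}+\xi_t,\qquad x_t=y_t+\sum_{k\ge0}H_kg_{t-k},
\tag{2}
$$

with $\xi_t=0$. We take (2) as the model, and allow $\xi$ to be any centred stationary Gaussian process independent of $\varepsilon$.

### 2.2 Factorisation-based approach

Fix a set $S$ of $s$ series, a block length $n\ge2$ and a number of blocks $m$. Let $a(t)=\sqrt{2/n}\,\sin(\pi t/n)$ for $0\le t\le n$, and $a(t)=0$ otherwise. For the window $(\tau,\tau+mn]$, put $t_b=\tau+(b-1)n$. For $\zeta$ on the unit circle, define

$$
X_b(\zeta)=\sum_ta(t)\,x_{S,t_b+t}\,\zeta^t,\qquad
\mathbf X=m^{-1/2}(X_1,\dots,X_m),\qquad
\hat f_{S,\tau,n}=\mathbf X\mathbf X^*+\lambda I .
\tag{3}
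$$

This is the estimator of Welch (1967) with a ridge $\lambda>0$. Neither $m$ nor $\lambda$ will depend on $p$, $T$ or $n$.

Let $u=(i,j,k,\sigma)$ with $i,j\in S$, $1\le k\le r$ and $\sigma=\pm1$. Call a row vector $z(\zeta)=\sum_{l\ge0}z_l\zeta^l$ *admissible* if its coefficients are real and square summable and $z_0=e_i^\top$. With $\int$ denoting the average over the circle, define

$$
\Phi_u(f)=\inf_{z\text{ admissible}}\Big\{\int zfz^*-2\sigma z_{k,j}\Big\}.
\tag{4}
$$

This is the optimal value of an infinite-order autoregression for series $i$, with a linear reward on one coefficient.

It has a closed form. By the matrix Fejér–Riesz theorem (Rozanov, 1967), a positive definite matrix trigonometric polynomial with real coefficients can be written as $f=WW^*$. Here $W$ is a real matrix polynomial, invertible on the closed unit disc. Put $U=W^{-1}$ and let subscripts denote Taylor coefficients. In terms of $w=zW$, the objective is $\sum_l|w_l|^2-2\sigma\sum_{l\le k}w_lU_{k-l}e_j$, subject to $w_0=e_i^\top W_0$. The minimiser is therefore

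$$
w_l=\sigma(U_{k-l}e_j)^\top\quad(1\le l\le k),\qquad w_l=0\quad(l>k),
\tag{5}
$$

and $\Phi_u(f)=|e_i^\top W_0|^2-\sum_{l<k}|U_le_j|^2-2\sigma e_i^\top W_0U_ke_j$.

To see why (4) responds to an anomaly, suppose $r=1$ and $\Theta_1$ is supported on $S\times S$. By (2), $y_S$ is obtained from $x_S$ by a filter of the form $I-\Theta_1\zeta+O(\zeta^2)$, whatever the baseline. Any filter for $y_S$ thus converts into one for $x_S$ with the same output and a shifted first coefficient. For a suitable $u$ this lowers (4) by $2\kappa$. The argument is algebraic, so it does not need $\hat f$ to be close to the true spectrum.

We compare adjacent windows through

$$
\mathcal T(\tau,n)=\max_{|S|=s}\max_u\big\{\Phi_u(\hat f_{S,\tau-mn,n})-\Phi_u(\hat f_{S,\tau,n})\big\}.
$$

The constants $c_1,c_2$ below depend only on $r$ and are fixed in the proofs.

> **Algorithm 1: Anomaly detection with an unknown baseline**
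>
> **Input:** the data, $r$, $s\le p$, a variance bound $V\ge1$ and a level $\alpha\in(0,1/2)$.
>
> **Step 1:** Set $\Lambda=2sV/\alpha$, $\lambda=\Lambda^{-c_1}$, $m=\lceil sV/\lambda\rceil$ and $n_0=\log(6rs^2p^sT^2/\alpha)$.
>
> **Step 2:** Compute $\mathcal T(\tau,n)$ for every power of two $n\ge n_0$ and every $\tau\in[mn,T-mn]$.
>
> **Step 3:** Raise an alarm at time $\tau+mn$ if $\mathcal T(\tau,n)>\lambda_n^{\rm thr}=\Lambda^{c_2}\sqrt{n_0/n}$.
>
> **Output:** the first alarm time $\hat\eta$, with $\hat\eta=\infty$ if there is none.

The algorithm can be run online and needs no training sample. It uses $O(p^sT\log T)$ factorisations of $s\times s$ matrix polynomials.

### 2.3 Extension to unobserved series

Suppose the $p$ observed series belong to a larger stable VAR, and the change involves only observed series. Let $\varepsilon_t$ be the residual of the observed innovations after regression on the unobserved ones, and collect all other terms in $\xi_t$. Then (2) holds, with $H_k$ the observed block of the impulse responses. If the full innovation covariance is at least $I$, so is $\Sigma$. Our results therefore allow any number of unobserved series, with or without feedback.

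## 3 Theoretical results

We make two assumptions.

**Assumption 1.** $\Sigma\succeq I$, and $\operatorname{Var}(y_{it})\le V$ for every $i$.

The noise floor of one is a choice of units. The assumption allows unbounded spectral densities, long memory and non-ergodic components such as random sinusoids.

**Assumption 2.** There is a set $S$ of $s$ series such that every $\Theta_k$ vanishes outside $S\times S$. Moreover $0<\kappa\le V$, and $\operatorname{Var}(x_{it})\le V$ for $i\in S$ and $\eta_1\le t\le\eta_2$.

If $d_0$ coefficients change, we may take $s=\min(2d_0,p)$. The first result controls the familywise error.

**Theorem 1.** *Let $x$ be any centred stationary Gaussian process whose coordinates have variance at most $V$. Then $P(\hat\eta<\infty)\le\alpha$.*

The next theorem is our main result.

**Theorem 2.** *There is a constant $C_*\le\exp(\Lambda^c)$, where $c$ depends only on $r$, with the following property. If Assumptions 1–2 hold and $L\kappa^2\ge C_*\log(pT)$, then*

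$$
P\Big(\eta_1\le\hat\eta\le\eta_1+\frac{C_*\log(pT)}{\kappa^2}\Big)\ge1-2\alpha .
$$

For fixed $r$, $s$ and $V$ we may let $\alpha\to0$ slowly. Both error probabilities then vanish whenever $L\kappa^2/\log(pT)\to\infty$.

The exponential constant comes from searching for a window length at which the impulse responses have little energy. Any polynomial decay removes it, and lets $s$ grow polynomially with $L$. Write $h_k=(H_k)_{SS}$, and let $|\cdot|$ denote the Frobenius norm.

**Corollary 1.** *Let Assumptions 1–2 hold, and suppose $\sum_k(k+1)^\gamma|h_k|^2\le M$ for some $\gamma\in(0,1]$. There is $c$, depending only on $r$, such that if*

$$
L\ge L_*=\Lambda^c\log(pT)/\kappa^2+(\Lambda^cM)^{1/\gamma},
$$

*then $P(\eta_1\le\hat\eta\le\eta_1+L_*)\ge1-2\alpha$.*

This covers stationary fractional long memory. It also covers the VAR(1) setting of Maeng et al. (2021), without their assumption that the baseline is known or estimable, as we verify in the proof.

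Knowing the baseline would not improve the order of the signal requirement.

**Theorem 3.** *Let $p\ge2$, $T\ge2L$ and $K=(p-1)(\lfloor T/L\rfloor-1)$. Suppose $0<\kappa\le1/2$ and $L\kappa^2\le\frac14\log K$. Let the baseline be known to be $N(0,I)$ white noise. Consider anomalies with these values of $L$ and $\kappa$ that satisfy Assumption 2 with $r=1$, $s=2$ and $V=5/4$. For every test, the false alarm probability and the largest probability of a miss sum to at least $1-\frac12K^{-1/4}$.*

One might expect a detectable change to imply that the two regimes can be distinguished from separate samples. The last theorem shows otherwise. Call two stable VAR models with $\Sigma=I$ a *unit pair* if both of the following hold:

- They differ only in entry $(1,2)$ of the lag-one matrix, which is $-1/2$ in the first and $1/2$ in the second.
- Every anomaly from the first to the second satisfies Assumptions 1–2 with $r=1$, $s=2$ and $V=V_0$, a sufficiently large absolute constant.

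**Theorem 4.** *Let $N\ge2$.*

*(a) There is a unit pair with $p=3$ and order $3N+3$ whose stationary laws agree on every window of length $N$. Its spectral densities are bounded above and below by absolute constants.*

*(b) There is a distribution over unit pairs of VAR(1) models, with $p\le CN^9$ for an absolute constant $C$, with the following property. Draw two independent stationary samples of length $N$, the first from the first model. Every test of which model generated the second sample has average error probabilities summing to at least $1-1/N$.*

By Theorem 2, the same changes are detected within $O(\log(pT))$ steps when the recursion runs through them. The information lies in the transient that follows the onset. Theorem 4 also shows that entries of the baseline cannot be estimated uniformly under Assumption 1.

## 4 Discussion

For Gaussian models with non-degenerate innovations and bounded variances, a change involving a bounded number of series and lags can be detected without learning the baseline.

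The results are theoretical. The constants are far too conservative for direct use, and we report no numerical study. We do not know whether the exponential dependence on $s$ and $V$ in Theorem 2, or the search over $\binom ps$ subsets, can be avoided. For a sparse baseline with bounded spectrum, lasso methods are cheaper and depend better on the sparsity. Our guarantees concern the onset of the first anomaly. They do not cover its end, explosive anomalies, or simultaneous changes in $\Sigma$.

# Supplementary material

## Technical proofs

Five lemmas precede the proofs of the main results. For a matrix function on the circle, write $\|F\|_1=\int|F|$ and $\|F\|_2^2=\int|F|^2$. Constants $C$ and $c$ depend only on $r$ and may change from line to line. Since $\Lambda\ge2$, any such $C$ is at most $\Lambda^c$.

Put $\hat a(\omega)=\sum_ta(t)e^{-\mathrm i\omega t}$ and $\rho_k=\sum_ta(t)a(t-k)$. Then $\rho_0=1$, $\rho_k=0$ for $k\ge n$, and

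$$
|\hat a(\omega)|\le\frac{C\sqrt n}{(1+n|\omega|)^2}\quad(|\omega|\le\pi),\qquad
0\le1-\rho_k\le\min\Big(1,\frac{\pi k}n\Big).
\tag{6}
$$

The first bound holds because $\sum a\le\sqrt n$ and the second differences of $a$ have absolute sum at most $Cn^{-3/2}$. The second follows from $\rho_k\ge0$ and $1-\rho_k=\frac12\sum_t\{a(t)-a(t-k)\}^2\le\pi^2k^2/n^2$.

Let $\mathbf Y$ be defined as in (3) with $y$ in place of $x$, and let $\hat f^y=\mathbf Y\mathbf Y^*+\lambda I$. We have $E\|\mathbf Y\|_2^2\le sV$. The factor $W$ of $\hat f^y$ and its inverse $U$ satisfy

$$
\|U\|_{\rm op}\le\lambda^{-1/2},\qquad\|U\mathbf Y\|_{\rm op}\le1,\qquad
|e_i^\top W_0|\le\int|e_i^\top W|\le\|\mathbf Y\|_1+1,
\tag{7}
$$

where the first two bounds hold pointwise on the circle.

**Lemma 1.** *Let $Z,Z'$ be real matrix polynomials of the same size, with $s$ rows. Suppose $f=ZZ^*$ is positive definite on the circle, with factor $W$ and $U=W^{-1}$. Put*

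$$
D=1+\max_i|e_i^\top W_0|+\max_{l\le r}|U_l|,\qquad v=\|U(Z'-Z)\|_1 .
$$

*If $v\le1$, then for each $u$ there is an admissible $z'$ with $\max_{l\le r}|z'_l|\le CD^2$ and*

$$
\|z'Z'\|_2^2-2\sigma z'_{k,j}\le\Phi_u(f)+CD^2v .
$$

**Proof of Lemma 1.** Let $z=wU$ be the minimiser (5). Then $\|w\|_2^2\le CD^2$ and $|z_l|\le CD^2$ for $l\le r$.

Put $\psi=\log(1+|U(Z'-Z)|)$. It is continuous, nonnegative and invariant under $\zeta\mapsto\bar\zeta$. Its Fourier coefficients $\psi_l$ are therefore real, and $|\psi_l|\le v$. Since $|zZ|=|zW|=|w|$, we have $|zZ'|\le e^\psi|w|$ pointwise.

Define the scalar function

$$
\phi(\zeta)=\exp\Big(-2\sum_{l\ge1}\psi_l\zeta^l\Big).
$$

It is bounded and analytic in the disc, has real coefficients, and satisfies $|\phi|=e^{\psi_0-\psi}$ almost everywhere on the circle. Also $\phi_0=1$, and $|\phi_l|\le Cv$ for $1\le l\le r$. Hence $z'=\phi z$ is admissible, with

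$$
\|z'Z'\|_2^2\le e^{2v}\|w\|_2^2,\qquad|z'_l-z_l|\le CD^2v\quad(l\le r).
$$

Both claims follow. ∎

**Lemma 2.** *Let $y$ be centred, stationary and Gaussian with variances at most $V$, and let $n\ge n_0$. If $c_2$ is large enough given $c_1$, there are numbers $\mu_{S,u,n}$, not depending on $\tau$, such that*

$$
P\big(|\Phi_u(\hat f^y_{S,\tau,n})-\mu_{S,u,n}|>\lambda_n^{\rm thr}/2\big)\le3e^{-n_0}.
$$

**Proof of Lemma 2.** Write the data in the window as a linear function of a standard Gaussian vector $\chi$. We first show that

$$
\|\mathbf Y(\chi)\|_1\le\beta|\chi|,\qquad\beta=Cs\sqrt{mV/n}.
\tag{8}
$$

Fix a block $b$, a series $i$ and a deterministic function $\phi$ with $|\phi|\le1$. Then $\int\phi Y_{b,i}=\sum_td_t\,y_{i,t_b+t}$, where $d_t=a(t)\int\phi\zeta^t$. By (6),

$$
\sup_\omega\Big|\sum_td_te^{\mathrm i\omega t}\Big|\le\frac1{2\pi}\int_{-\pi}^{\pi}|\hat a(\omega)|\,d\omega\le\frac C{\sqrt n}.
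$$

The spectral measure of series $i$ has total mass at most $V$, so $E|\int\phi Y_{b,i}|^2\le CV/n$. This expectation is the squared length of the coefficient vector of the linear functional $\chi\mapsto\int\phi Y_{b,i}(\chi)$. Thus $|\int\phi Y_{b,i}(\chi)|\le C\sqrt{V/n}\,|\chi|$ for every $\chi$ and every such $\phi$. Taking the supremum over $\phi$ and summing over $b$ and $i$ gives (8).

We use the Gaussian concentration inequality: a $\beta$-Lipschitz function of $\chi$ exceeds its mean by $\beta\sqrt{2t}$ with probability at most $e^{-t}$ (Boucheron et al., 2013, Theorem 5.6). It shows that the convex set

$$
\mathcal K=\{\chi:\|\mathbf Y(\chi)\|_1\le\sqrt{sV}+\beta\sqrt{2n_0}\}
$$

has probability at least $1-e^{-n_0}$. On $\mathcal K$, (7) and $n\ge n_0$ give $D\le\Lambda^c$. In this proof $c$ may depend on $c_1$.

For nearby $\chi,\chi'\in\mathcal K$, apply Lemma 1 with $Z=(\mathbf Y(\chi),\sqrt\lambda I)$ and $Z'=(\mathbf Y(\chi'),\sqrt\lambda I)$, and again with the roles reversed. By (7) and (8), $v\le\lambda^{-1/2}\beta|\chi-\chi'|$. Subdividing line segments shows that $\Phi_u(\hat f^y)$ is $\Lambda^cn^{-1/2}$-Lipschitz on $\mathcal K$.

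Extend this function to the whole space with the same Lipschitz constant, and let $\mu_{S,u,n}$ be the mean of the extension. Two-sided concentration gives the stated bound. By stationarity, one construction serves every $\tau$. ∎

From now on Assumptions 1–2 hold and $S$ is the set in Assumption 2. All matrices are restricted to $S\times S$, and we drop the subscript $S$. Assumption 1 gives $\sum_k|h_k|^2\le sV$. Define

$$
\bar h(\zeta)=\sum_{k\ge0}\rho_kh_k\zeta^k,\qquad
\Theta(\zeta)=\sum_{l=1}^r\Theta_l\zeta^l,\qquad
F=I-\bar h\,\Theta .
$$

The next lemma controls the inverse factor $U$ uniformly in the ridge.

**Lemma 3.** *Let $U$ be the inverse factor of $\hat f^y$, and put $B=\|U\bar h\|_1$. Then $EB\le3\sqrt s$, and $|U_l|\le B(1+\sqrt{sV})^l$ for all $l$.*

**Proof of Lemma 3.** Let $\nu_t$ consist of the $S$-coordinates of $\Sigma^{-1}\varepsilon_t$. This is white noise with covariance at most $I$. Moreover $E(y_t\nu_{t-k}^\top)$ equals $h_k$ for $k\ge0$ and vanishes for $k<0$.

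Let $Q_b$ and $\mathbf Q$ be the transforms (3) of $\nu$. Then $E(\mathbf Y\mathbf Q^*)=\bar h$. Put $\mathbf R=\mathbf Y\mathbf Q^*-\bar h$. Fix $\zeta$ and $i,j$, and abbreviate $Y_{b,i},Q_{b,j}$ to $Y_b,Q_b$. Isserlis' formula gives

$$
m^2E|\mathbf R_{ij}|^2=\sum_{b,b'}\big\{E(Y_b\bar Y_{b'})E(\bar Q_bQ_{b'})+E(Y_bQ_{b'})E(\bar Q_b\bar Y_{b'})\big\}.
$$

The $Q_b$ are independent with $E|Q_b|^2\le1$, so the first sum is at most $\sum_bE|Y_b|^2$. By the Cauchy–Schwarz and Bessel inequalities, the second is at most

$$
\sum_{b,b'}|E(Y_bQ_{b'})|^2\le\sum_bE|Y_b|^2 .
$$

Integrating over $\zeta$ and summing over $i,j$ gives $E\|\mathbf R\|_2^2\le2s^2V/m\le2s\lambda$.

By (7), $B\le\|\mathbf Q\|_1+\lambda^{-1/2}\|\mathbf R\|_1$. The right side has expectation at most $\sqrt s+\sqrt{2s}$.

Every Taylor coefficient of $U\bar h$ has norm at most $B$. Since $\bar h_0=I$,

$$
U_l=(U\bar h)_l-\sum_{l'<l}U_{l'}\bar h_{l-l'} .
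$$

The last claim follows by induction, using $|\bar h_l|\le\sqrt{sV}$. ∎

The polynomial $F$ approximately undoes the anomaly. Its error depends on

$$
\delta_n^2=\sum_{k<mn}|h_k|^2\min\Big(1,\frac{k+1}n\Big).
$$

Lags much shorter than $n$ contribute little, because they nearly commute with the taper. Lags beyond $mn$ do not contribute, because they have not yet acted.

**Lemma 4.** *Let $\tau=\eta_1-1$ and $mn\le L$, and put $\mathbf E=F\mathbf X-\mathbf Y$. Then*

$$
E\|\mathbf E\|_1\le Cs^{3/2}V^{1/2}m\,\delta_n\kappa .
$$

**Proof of Lemma 4.** Shift time so that $\tau=0$. Let $g_t^{(l)}=\Theta_lx_{t-l}$ for $1\le t\le mn+l$, and $g_t^{(l)}=0$ otherwise. By (2),

$$
x_t-y_t=\sum_{l=1}^r\sum_{k<mn}h_kg^{(l)}_{t-k}\qquad(1\le t\le mn).
$$

The error in block $b$ is $E_b=X_b-Y_b-\bar h\,\Theta X_b$. Therefore

$$
E_b(\zeta)=\sum_{l=1}^r\sum_{t\in\mathbb Z}\zeta^t\sum_{k<mn}\{a(t)-\rho_ka(t-k-l)\}\,h_k\,g^{(l)}_{t_b+t-k}.
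$$

Substituting $a(t)=(2\pi)^{-1}\int_{-\pi}^\pi\hat a(\omega)e^{\mathrm i\omega t}d\omega$ gives

$$
E_b(\zeta)=\sum_{l=1}^r\frac1{2\pi}\int_{-\pi}^{\pi}\hat a(\omega)\,h^{\omega,l}(\zeta e^{\mathrm i\omega})\,G^{b,l}(\zeta e^{\mathrm i\omega})\,d\omega,
$$

where

$$
h^{\omega,l}(\zeta)=\sum_{k<mn}(1-\rho_ke^{-\mathrm i\omega(k+l)})h_k\zeta^k,\qquad
G^{b,l}(\zeta)=\sum_{t\in\mathbb Z}g^{(l)}_{t_b+t}\zeta^t .
$$

By (6), $|1-\rho_ke^{-\mathrm i\omega(k+l)}|$ is at most $\min\{2,\ \pi k/n+|\omega|(k+l)\}$. Its square is thus at most $C(1+n|\omega|)\min\{1,(k+1)/n\}$, and so

$$
\|h^{\omega,l}\|_2\le C(1+n|\omega|)^{1/2}\delta_n .
$$

Also by (6), $\int_{-\pi}^\pi|\hat a(\omega)|(1+n|\omega|)^{1/2}d\omega\le C/\sqrt n$. The Cauchy–Schwarz inequality in $\zeta$ now gives

$$
\|E_b\|_1\le C\delta_nn^{-1/2}\sum_l\|G^{b,l}\|_2 .
$$

The variance bounds give $E\|G^{b,l}\|_2^2\le(mn+r)s^3V\kappa^2$. The result follows from $\|\mathbf E\|_1\le m^{-1/2}\sum_b\|E_b\|_1$. ∎

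Let $\mathcal A$ be the event that the deviation in Lemma 2 is at most $\lambda_n^{\rm thr}/2$ for every set, index $u$ and window used by Algorithm 1. There are at most $2rs^2p^sT^2$ combinations, so $P(\mathcal A)\ge1-\alpha$.

**Lemma 5.** *For suitable $c_1,c_2,c_3$, depending only on $r$, the following holds. If $n$ is a power of two with*

$$
mn\le L,\qquad n\kappa^2\ge\Lambda^{c_3}\log(pT),\qquad\delta_n\le\lambda/m,
$$

*then $P(\eta_1\le\hat\eta<\eta_1+mn)\ge1-2\alpha$.*

**Proof of Lemma 5.** Take $\tau=\eta_1-1$. By Markov's inequality and Lemmas 3 and 4, with probability at least $1-\alpha$,

$$
B\le\Lambda^c,\qquad\|\mathbf Y\|_1\le\Lambda^c,\qquad\|\mathbf E\|_1\le\Lambda^c\lambda\kappa .
$$

We work on this event. Until $c_1$ is fixed below, no constant depends on $\lambda$ or $m$. By (7) and Lemma 3, $D\le\Lambda^c$ for $f=\hat f^y$.

Put $Z=(\mathbf Y,\sqrt\lambda I)$ and $Z'=F\cdot(\mathbf X,\sqrt\lambda I)$. Then $Z'-Z=(\mathbf E,-\sqrt\lambda\,\bar h\,\Theta)$, so

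$$
v\le\lambda^{-1/2}\|\mathbf E\|_1+\sqrt\lambda\,B\,rs\kappa\le\Lambda^c\sqrt\lambda\,\kappa .
$$

Let $\kappa_k=\max_{i,j}|(\Theta_k)_{ij}|$. For a given $k$, choose $i,j,\sigma$ with $\sigma(\Theta_k)_{ij}=-\kappa_k$. Suppose $v\le1$, and let $z'$ be given by Lemma 1.

The filter $z''=z'F$ is admissible because $F_0=I$. It satisfies $\int z''\hat f_{S,\tau,n}z''^*=\|z'Z'\|_2^2$ and

$$
z''_{k,j}=z'_{k,j}-(\Theta_k)_{ij}-\sum_{l<k}(z'\bar h)_{k-l}\Theta_le_j .
$$

The coefficients $(z'\bar h)_{k-l}$ have norm at most $\Lambda^c$. We use $z''$ as a candidate in (4). It follows that there is $\Gamma=\Lambda^{c_0}$, with $c_0$ not depending on $c_1$, such that $v\le\Gamma\sqrt\lambda\,\kappa$ and, provided $v\le1$,

$$
\Phi_u(\hat f^y_{S,\tau,n})-\Phi_u(\hat f_{S,\tau,n})\ge2\kappa_k-\frac\Gamma2\max_{l<k}\kappa_l-\frac\Gamma2\sqrt\lambda\,\kappa .
\tag{9}
$$

An empty maximum is read as zero.

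Choose $k$ to maximise $\Gamma^{-k}\kappa_k$. Then $\kappa_l\le\kappa_k/\Gamma$ for $l<k$, and $\kappa\le\Gamma^r\kappa_k$. Now fix $c_1$ so that $\sqrt\lambda\le\Gamma^{-r-1}/V$, and fix $c_2$ by Lemma 2. Since $\kappa\le V$, we have $v\le1$. The right side of (9) is at least $\kappa_k\ge\Gamma^{-r}\kappa$.

Because $n_0\le\Lambda^c\log(pT)$ and $\kappa\le V$, a large enough $c_3$ ensures both $n\ge n_0$ and $\Gamma^{-r}\kappa>2\lambda_n^{\rm thr}$.

Finally, intersect with $\mathcal A$. Since $x=y$ before $\eta_1$, there is no alarm before $\eta_1$, and

$$
\mathcal T(\tau,n)\ge\Phi_u(\hat f^y_{S,\tau-mn,n})-\Phi_u(\hat f^y_{S,\tau,n})+\Gamma^{-r}\kappa>\lambda_n^{\rm thr}.
$$

An alarm is therefore raised at time $\eta_1+mn-1$. ∎

**Proof of Theorem 1.** Here $x=y$. Lemma 2 and the bound on $P(\mathcal A)$ use only the hypotheses of the theorem. On $\mathcal A$, every $\mathcal T(\tau,n)$ is at most $\lambda_n^{\rm thr}$. ∎

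**Proof of Theorem 2.** Fix a lag $k$, and sum its weight in $\delta_n^2$ over all powers of two $n$. Those with $n\ge k+1$ contribute at most $2$ in total. The remaining nonzero weights have $k/m<n\le k$, and there are at most $\log_2m+1$ of them. Hence

$$
\sum_{n=2,4,8,\dots}\delta_n^2\le sV(\log_2m+3).
$$

Let $J=\lceil sV(\log_2m+3)m^2/\lambda^2\rceil$, so that $J\le\Lambda^c$. Among any $J$ consecutive powers of two, at least one has $\delta_n\le\lambda/m$.

Start from the smallest power of two that is at least $\Lambda^{c_3}\log(pT)/\kappa^2$. We obtain such an $n$ with

$$
mn\le C_*\log(pT)/\kappa^2,\qquad C_*=m2^J\Lambda^{c_3}\le\exp(\Lambda^c).
$$

By hypothesis $mn\le L$, so Lemma 5 applies. ∎

**Proof of Corollary 1.** Since $\min(1,t)\le t^\gamma$, we have $\delta_n^2\le Mn^{-\gamma}$. Apply Lemma 5 with the smallest power of two exceeding both $\Lambda^{c_3}\log(pT)/\kappa^2$ and $(Mm^2/\lambda^2)^{1/\gamma}$.

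We also verify the remark after the corollary. Consider two VAR(1) regimes with matrices $A^{(1)},A^{(2)}$. Rescale so that $2\pi$ times each spectral density lies between $I$ and $\mathcal MI$. Then $\Sigma\succeq I$, and the stationary covariances satisfy $I\preceq\Omega_j\preceq\mathcal MI$. From

$$
A^{(j)}\Omega_jA^{(j)\top}=\Omega_j-\Sigma\preceq(1-1/\mathcal M)\Omega_j
$$

we get $\|(A^{(j)})^k\|_{\rm op}^2\le\mathcal M(1-1/\mathcal M)^k$. By induction, $\operatorname{Var}(x_t)\preceq\mathcal M\Omega_2$ throughout the anomaly. The corollary thus applies with $V=2\mathcal M^2$, $\gamma=1$ and $M=s\mathcal M^3$. ∎

**Proof of Theorem 3.** Take $\Theta_1=\kappa e_ie_1^\top$ on $(bL,(b+1)L]$, where $2\le i\le p$ and $1\le b<\lfloor T/L\rfloor$. These $K$ alternatives satisfy Assumption 2. Their likelihood ratios are

$$
R_{i,b}=\prod_{bL<t\le(b+1)L}\exp\big(\kappa x_{1,t-1}x_{i,t}-\kappa^2x_{1,t-1}^2/2\big).
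$$

Under the null, given series 1, they are independent with mean one. Also

$$
ER_{i,b}^2=(1-2\kappa^2)^{-L/2}\le e^{2L\kappa^2}\le K^{1/2}.
$$

Their average therefore has variance at most $K^{-1/2}$. The total variation distance between the null and the uniform mixture of alternatives is at most $\frac12K^{-1/4}$. ∎

**Proof of Theorem 4.** *(a)* Let $d=N+1$ and $\theta=\pm1/2$, and consider

$$
\begin{aligned}
x_{1,t}&=-2x_{1,t-2d}+2x_{3,t-d}+\theta x_{2,t-1}+\varepsilon_{1,t},\\
x_{2,t}&=\tfrac12x_{2,t-2d}+\varepsilon_{2,t},\\
x_{3,t}&=-2x_{1,t-3d}+2x_{3,t-2d}+\varepsilon_{3,t}.
\end{aligned}
\tag{10}
$$

The lag polynomial acting on series 1 and 3 is

$$
\mathcal B(\zeta)=\begin{pmatrix}-2\zeta^{2d}&2\zeta^d\\-2\zeta^{3d}&2\zeta^{2d}\end{pmatrix}.
$$

It satisfies $\mathcal B^2=0$, so $(I-\mathcal B)^{-1}=I+\mathcal B$. The model is therefore stable, and its transfer function and the inverse are bounded on the circle by absolute constants. Moreover

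$$
x_{1,t}=\theta(x_{2,t-1}-2x_{2,t-2d-1})+o_{1,t},\qquad
x_{3,t}=-2\theta x_{2,t-3d-1}+o_{3,t},
\tag{11}
$$

where $o$ has bounded variance, is independent of series 2 and does not depend on $\theta$. If $\theta$ varies with time, (11) holds with each $\theta x_{2,t-1}$ replaced by $\theta_tx_{2,t-1}$. Variances thus stay bounded through any anomaly.

The autocovariance $\varrho$ of series 2 vanishes off the multiples of $2d$, and $\varrho(2d)=\varrho(0)/2$. For $|k|<N$ we have $|k-1|<d$, and so

$$
\begin{aligned}
\operatorname{Cov}(x_{1,t},x_{2,t-k})&=\theta\{\varrho(k-1)-2\varrho(k-1-2d)\}=0,\\
\operatorname{Cov}(x_{3,t},x_{2,t-k})&=-2\theta\varrho(k-1-3d)=0 .
\end{aligned}
$$

All other covariances depend on $\theta$ only through $\theta^2$. The two Gaussian laws therefore agree on windows of length $N$.

*(b)* We first convert (10) to a VAR(1). For each of the three series, add a delay line

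$$
b^{(i)}_{1,t}=\sqrt d\,x_{i,t-1}+\varepsilon^{(i)}_{1,t},\qquad
b^{(i)}_{k,t}=b^{(i)}_{k-1,t-1}+\varepsilon^{(i)}_{k,t}\quad(2\le k<3d),
$$

with new independent standard innovations. In (10), replace each $x_{i,t-k}$ with $k\ge2$ by $d^{-1/2}b^{(i)}_{k-1,t-1}$. The new coefficient matrix is similar to the companion matrix of (10), so it is stable.

Each replacement adds to $x_{i,t-k}$ a term of variance at most 3, built from the innovations of line $i$. In the equation for series 2, the added terms at different times use disjoint innovations. Series 2 therefore remains a seasonal autoregression with coefficient $1/2$ and white noise. In the other two equations, the added terms only alter $o$ in (11). So the first three series still have bounded variances, and the same law for $\theta=\pm1/2$ on windows of length $N$. The fewer than $9d$ added coordinates have variance at most $Cd$, also during an anomaly.

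We next hide the added coordinates. Replace each such coordinate $b_t$ by the $P$ observed series

$$
w\,b_t+(I-ww^\top)\tilde\varepsilon_t .
$$

Here $w$ is uniform on the unit sphere of $\mathbb R^P$ and $\tilde\varepsilon_t$ is standard white noise, both drawn independently for each coordinate. Given the vectors $w$, this amounts to appending white noise series and rotating. The result is a stable VAR(1) with $\Sigma=I$ and $p\le3+9dP$.

Condition on the paths of the unhidden system in both samples. Let $\mathbf b\in\mathbb R^{2N}$ be the stacked path of one added coordinate. The corresponding $P\times2N$ data matrices are independent across coordinates. The law of each is invariant under orthogonal transformations on the left, so it is determined by the law of its Gram matrix. That Gram matrix is $\mathbf b\mathbf b^\top+\mathcal W$, where $\mathcal W$ is standard Wishart with $P-1$ degrees of freedom.

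Rotate so that $\mathbf b$ lies along the first axis. The Schur complement for the first diagonal entry of $\mathcal W$ is $\chi^2_{P-2N}$, and is independent of all entries other than that one (Muirhead, 1982, Theorem 3.2.10). Adding $\mathbf b\mathbf b^\top$ shifts this variable by $|\mathbf b|^2$. For $P\ge4N$ its density is unimodal and at most $C/\sqrt P$. The data matrix is therefore within total variation distance $C|\mathbf b|^2/\sqrt P$ of its law at $\mathbf b=0$.

Sum over the added coordinates and take expectations. Under either hypothesis, the law of all the data is within $CN^3/\sqrt P$ of the product of two factors: the law of the first three series, and a fixed law. The first factor is the same under both hypotheses. With $P$ a large multiple of $N^8$, each distance is at most $1/(4N)$, and $p\le CN^9$.

Finally, condition on the event that $\|w\|_\infty^2\le1/d$ for every $w$. By the spherical cap bound, it fails with probability at most $18dP\,e^{-P/(2d)}\le1/(4N)$. On this event all observed series have variance bounded by an absolute constant, so the models form a unit pair. Conditioning moves each law by at most $1/(4N)$. The two hypotheses are thus within total variation distance $1/N$. ∎
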